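# Optimal Regularity for a Fourth Order Variational Inequality with Gradient Constraint in the Plane

Claude

*Autonomous unpublished manuscript*

## 1. – Introduction.

Brézis and Stampacchia [5] considered the variational inequality

$$u\in K;\qquad \int_\Omega \Delta u\,\Delta(v-u)\ \ge\ \int_\Omega f\,(v-u),\qquad \forall v\in K, \tag{1.1}$$

for convex sets $K$ defined by bounds $\alpha\le\Delta v\le\beta$. For $f\in L^p$, $p>n$, they proved that $u\in W^{3,q}_{\rm loc}$ for every finite $q$. Torelli [16] extended this to constraints on elliptic operators of any order. He also recorded a question of Stampacchia: is the optimal regularity for an inequality of order $2r$ of the type $W^{r+1,q}$, $q<\infty$?

In a plate one may constrain the curvature, the deflection or the slope. The first case is that of [5], [7], [16]. The second is the obstacle problem. There Frehse [10], [11] proved that $u\in H^3_{\rm loc}\cap C^{1,1}_{\rm loc}$, and Caffarelli and Friedman [6] proved that in the plane $D^2u$ is continuous, although with no a priori modulus of continuity. An example with only $C^{2,1/2}$ regularity is given in [2], and [9] surveys the subject.

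This paper treats the third case,

$$K=\{v\in H^2_0(\Omega):\ |\nabla v|\le 1\ \text{ a.e. in }\Omega\}. \tag{1.2}$$

Its second order counterpart is elastic-plastic torsion, for which $W^{2,q}$ and $C^{1,1}_{\rm loc}$ regularity are classical [4], [8]. We know of no earlier regularity theorem for (1.1), (1.2). We determine the exact Hölder regularity in the plane (Theorems 4.1 and 5.1):

*Let $\Omega\subset\mathbf R^2$ be a bounded smooth domain and $f\in L^p(\Omega)$, $p>2$. Then the solution of* (1.1), (1.2) *belongs to $H^3(\Omega)\cap C^{2,1/2}(\bar\Omega)$. In every such domain there is $f\in C_c^\infty(\Omega)$ for which $u\notin W^{3,4}_{\rm loc}(\Omega)$ and $u\notin C^{2,\alpha}_{\rm loc}(\Omega)$ for all $\alpha>1/2$.*

For the slope constraint, therefore, Stampacchia's question has a negative answer, and $C^{2,1/2}$ is the optimal Hölder class. Section 5 draws consequences for plane Stokes flow with bounded speed and for a family of inequalities of higher order.

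The method of [5], [16] rests on the smoothness of the functions orthogonal to the range of the constrained operator. It does not apply here, since every divergence free field is orthogonal to gradients. We study instead the function $W=(1-|\nabla u|^2)/2$ together with the Lagrange multiplier $\lambda$, which may be a singular measure.

Up to a controlled error, $W$ is biharmonic where it is positive. In Section 3 we show that nonnegative functions of this kind are $C^{1,1/2}$, whatever their zero set, and that they grow only quadratically where the zeros follow a line. In Section 4 we follow $\lambda$ along the gradient lines of $u$. Where $\lambda$ is large, it forces the zeros of $W$ to follow a line, so that $W$ is small. The balance between these two quantities gives the exponent $1/2$ for all second derivatives.

Several ideas are borrowed. Lemma 2.2 is Maz'ya's smooth truncation [15]. Lemma 2.3 follows the weighted energy method of Kondrat'ev and Oleinik [13] and of Mayboroda and Maz'ya [14]. The exponent $3/2$ is known in that theory under a geometric condition on the boundary, which we replace by the sign of the function. Lemma 3.2 is an analogue, with a different proof, of the lower bound for the Laplacian on the contact set in [6]. Inequality (4.8) is a form of Glaeser's inequality [12].

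We write $X=(x,y)$ and $B_r=B_r(0)$. Cut-off functions are smooth, with values in $[0,1]$. The positive constants $C,c$ may change from line to line.

## 2. – Preliminaries.

From now on $\Omega\subset\mathbf R^2$ is a bounded smooth domain, $f\in L^p(\Omega)$ with $2<p<\infty$, and $u$ is the unique solution of (1.1), (1.2).

**Lemma 2.1.** *We have $u\in H^3(\Omega)$, and $I=\{X\in\Omega:|\nabla u(X)|=1\}$ is compact. Outside any neighbourhood of $I$, $u$ is of class $W^{4,p}$ up to $\partial\Omega$. There is a finite measure $\lambda\ge0$, supported in $I$, such that*

$$\Delta^2u=f+\operatorname{div}(\lambda\nabla u)\quad\text{in }\Omega. \tag{2.1}$$

**Proof.** Let $u_\varepsilon$ minimize

$$\int_\Omega \tfrac12(\Delta v)^2-fv+\tfrac1{4\varepsilon}(|\nabla v|^2-1)_+^2$$

in $H_0^2(\Omega)$, and put $\lambda_\varepsilon=\varepsilon^{-1}(|\nabla u_\varepsilon|^2-1)_+$. The pair $(u_\varepsilon,\lambda_\varepsilon)$ satisfies (2.1). Elliptic regularity gives $u_\varepsilon\in W^{3,q}_{\rm loc}$ for all finite $q$, and then $u_\varepsilon\in H^4_{\rm loc}$. Testing with $u_\varepsilon$ gives

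$$\int_\Omega(\Delta u_\varepsilon)^2+\lambda_\varepsilon|\nabla u_\varepsilon|^2\le C. \tag{2.2}$$

Every weak limit of $u_\varepsilon$ lies in $K$ and minimizes $\int\frac12(\Delta v)^2-fv$ there. Hence $u_\varepsilon\rightharpoonup u$ in $H^2_0(\Omega)$.

Let $\zeta\in C_c^\infty(\Omega)$ and test with $-\zeta^2\Delta u_\varepsilon$. We omit the index $\varepsilon$ on $u$ and $\lambda$ for a moment. Since $\nabla u\cdot\nabla\Delta u=\frac12\Delta|\nabla u|^2-|D^2u|^2$,

$$\int\nabla\Delta u\cdot\nabla(\zeta^2\Delta u)+\int f\zeta^2\Delta u=-\frac\varepsilon2\int\nabla(\zeta^2\lambda)\cdot\nabla\lambda+\int\lambda\big(2\zeta\,\Delta u\,\nabla u\cdot\nabla\zeta-\zeta^2|D^2u|^2\big).$$

By Young's inequality and $\varepsilon\lambda\le|\nabla u|^2$, the right side is at most $\frac52\int\lambda|\nabla u|^2|\nabla\zeta|^2$. Thus (2.2) gives $\int\zeta^2|\nabla\Delta u_\varepsilon|^2\le C\|\zeta\|_{C^1}^2$. Writing $d=d(X)=\operatorname{dist}(X,\partial\Omega)$, we deduce from the interior estimate for the Laplacian that

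$$\|D^3u_\varepsilon\|_{L^2(B_{d/2}(X))}\le C/d. \tag{2.3}$$

Therefore $u\in H^3_{\rm loc}$ and $\nabla u_\varepsilon\to\nabla u$ locally uniformly. By (2.2), a subsequence of $\lambda_\varepsilon$ converges weakly to a finite measure $\lambda\geq0$. It is supported in $I$, and (2.1) holds.

By (2.2), (2.3) and the scaled Sobolev inequality, the $C^{1/2}$ seminorm of $\nabla u$ in $B_{d/2}(X)$ is at most $Cd^{-1/2}$. If $X\in I$, then $|\nabla u|\ge\frac12$ in $B_{cd}(X)$, and so

$$\int_{B_{cd}(X)}|\nabla u(Y)|^2\,d(Y)^{-2}\,dY\ge c.$$

The integrand is in $L^1(\Omega)$ by Hardy's inequality. Hence $d$ is bounded below on $I$, and $I$ is compact. The remaining assertions follow from the linear theory [1]. ∎

**Lemma 2.2.** *Let $Z\in H^2(\mathbf R^2)$ be nonnegative, with compact support. Then $Z$ is a limit in $H^2$ of nonnegative functions in $C_c^\infty(\{Z>0\})$.*

**Proof.** For $\delta>0$ an integration by parts gives $\int Z_x^4(Z+\delta)^{-2}=3\int Z_x^2Z_{xx}(Z+\delta)^{-1}$. So the left side is at most $9\int Z_{xx}^2$, and likewise for $y$. Hence $|\nabla Z|^2/Z\in L^2(\{Z>0\})$.

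Take a smooth $\beta\ge0$ with $\beta(t)=0$ for $t\le1$ and $\beta(t)=t$ for $t\ge2$. The function $Z_\delta=\delta\beta(Z/\delta)$ has compact support in $\{Z>0\}$, and

$$|D^2(Z_\delta-Z)|\le C\big(|D^2Z|+|\nabla Z|^2/Z\big)\mathbf 1_{\{0<Z<2\delta\}}\quad\text{a.e.}$$

Thus $Z_\delta\to Z$ in $H^2$. It remains to mollify $Z_\delta$. ∎

**Lemma 2.3.** *There is a positive continuous radial function $\eta$, smooth off the origin, with*

$$\eta\le C(1+r)^{-1},\qquad |D^j\eta|\le Cr^{1/2-j}(1+r)^{-3/2}\quad(j=1,2;\ r=|X|), \tag{2.4}$$

*such that every nonnegative $Z\in H^2(\mathbf R^2)$ with compact support and $Z(0)=0$ satisfies*

$$\int_{B_1}Z^2\le C\int\Delta Z\,\Delta(\eta Z). \tag{2.5}$$

**Proof.** Put $t=\log r$ and

$$\psi(t)=\frac{e^{t/2}}{\cosh t},\qquad \chi(t)=\int_{-\infty}^{\infty}\min(1,e^{t-s})\,\psi(s)\,ds,\qquad \eta=e^{-t}\chi(t).$$

Then $\chi>0$, $\chi'>0$ and $\chi'-\chi''=\psi$. Also $\partial_t\eta=-e^{-t}\int_{-\infty}^t\psi$, and (2.4) follows. If $Z(0)=0$, then (2.4) and the embeddings of $H^2$ in $C^{3/4}$ and $W^{1,6}$ give

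$$\|\eta Z\|_{H^2(B_1)}\le C\|Z\|_{H^2(B_1)}. \tag{2.6}$$

By Lemma 2.2 we may therefore assume that $0\le Z\in C_c^\infty(\mathbf R^2\setminus\{0\})$.

Write $Z=r^{3/2}g(t,\theta)$. Then

$$r^{5/2}\Delta^2Z=\Big[\partial_t^4+2\partial_t^3-\tfrac12\partial_t^2-\tfrac32\partial_t+2(\partial_t^2+\partial_t)\partial_\theta^2+\partial_\theta^4+\tfrac52\partial_\theta^2+\tfrac9{16}\Big]g.$$

Integration by parts gives

$$\begin{aligned}\int\Delta Z\,\Delta(\eta Z)={}&\iint\Big[\chi\big(g_{tt}^2+2g_{t\theta}^2+\tfrac12g_t^2\big)+(\chi'+2\psi)g_t^2+\psi g_\theta^2\Big]\,d\theta\,dt\\&+\frac12\iint\big(\tfrac32\psi+\psi'-\psi''\big)g^2\,d\theta\,dt+\int\chi\,J\big(g(t,\cdot)\big)\,dt,\end{aligned}$$

where $J(g)=\int_0^{2\pi}\big(g_{\theta\theta}^2-\frac52g_\theta^2+\frac9{16}g^2\big)\,d\theta$.

The form $J$ is indefinite, but $J(g)\ge0$ when $g\ge0$. Indeed $J(g)\ge J(g_0)$, where $g_0=g-\min g$, and $g_0$ has a double zero at some $\theta_0$. Its antiperiodic extension from $[\theta_0,\theta_0+2\pi]$ is therefore in $H^2_{\rm loc}$. The frequencies $k$ of this extension lie in $\mathbf Z+\frac12$, where the symbol $(k^2-\frac14)(k^2-\frac94)$ of $J$ is nonnegative.

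Finally, $(1/\cosh)''\le1/\cosh$ gives $\frac32\psi+\psi'-\psi''\ge\frac34\psi$. Hence

$$\int\Delta Z\,\Delta(\eta Z)\ge\frac38\iint\psi g^2\,d\theta\,dt=\frac38\int\psi\, r^{-5}Z^2\,dX.$$

Since $\psi\ge r^{3/2}$ in $B_1$, (2.5) follows. ∎

## 3. – Nonnegative functions which are biharmonic off their zeros.

Let $B$ be a disc and $q\in L^2(B)$. We write $W\in\mathcal S(B,q)$ if

$$W\in H^2(B),\qquad W\ge0,\qquad \Delta W-q\ \text{ is harmonic in } D=\{W>0\}.$$

Nothing is assumed about the open set $D$. By Lemma 2.2,

$$\int(\Delta W-q)\,\Delta Z=0 \tag{3.1}$$

whenever $0\le Z\in H^2$ has compact support in $B$ and vanishes outside $D$. Take $Z=\zeta^4W$, with a cut-off function $\zeta$, and absorb $\|\zeta\nabla W\|_{L^2}$ by interpolation. This gives the usual Caccioppoli inequality: if $B_{2r}(X_0)\subset B$, then

$$\|W(X_0+r\,\cdot)\|_{H^2(B_1)}\le C\big(r^{-1}\|W\|_{L^2(B_{2r}(X_0))}+r\|q\|_{L^2(B_{2r}(X_0))}\big). \tag{3.2}$$

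**Lemma 3.1.** *If $W\in\mathcal S(B_1,q)$ and $q\in L^8(B_1)$, then*

$$\|W\|_{C^{1,1/2}(B_{1/2})}\le C\big(\|W\|_{L^2(B_1)}+\|q\|_{L^8(B_1)}\big).$$

**Proof.** Normalize the sum of the norms on the right to be at most $1$. We first show that

$$W(X)\le C|X-X_0|^{3/2}\qquad\text{if } X,X_0\in B_{3/4},\quad W(X_0)=0. \tag{3.3}$$

By (3.2), $W\le C$ in $B_{3/4}$, so only points $X$ near $X_0$ matter. After a translation and a fixed dilation we may suppose that $X_0=0$ and $W\in\mathcal S(B_4,q)$, with bounded norms. For $0<\varepsilon\le\frac12$ put

$$A_\varepsilon=1+\sup_{\varepsilon\le r\le2}r^{-5/2}\|W\|_{L^2(B_r)}.$$

Since $\|q\|_{L^2(B_r)}\le Cr^{3/4}$, (3.2) gives

$$\|W(r\,\cdot)\|_{H^2(B_1)}\le CA_\varepsilon r^{3/2},\qquad \varepsilon\le r\le1. \tag{3.4}$$

Let $\eta_\varepsilon=\varepsilon^{-1}\eta(\cdot/\varepsilon)$ and $Z=\zeta W$, where $\zeta$ is a cut-off function in $B_1$, equal to $1$ in $B_{1/2}$. By (2.4), $|D^j\eta_\varepsilon|\le C|X|^{-1-j}$ for $j\le2$. The scaled form of (2.5), followed by (3.1), gives

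$$\varepsilon^{-5}\int_{B_\varepsilon}W^2\le C\int\Delta Z\,\Delta(\eta_\varepsilon Z)\le C+C\int\Delta W\,\Delta(\eta_\varepsilon Z)=C+C\int q\,\Delta(\eta_\varepsilon Z).$$

By (3.4), the $L^2$ norm of $\Delta(\eta_\varepsilon Z)$ on $B_r\setminus B_{r/2}$ is at most $CA_\varepsilon r^{-1/2}$ for $\varepsilon\le r\le1$. By (2.6) and (3.4), its norm on $B_\varepsilon$ is at most $CA_\varepsilon\varepsilon^{-1/2}$. Summing $r^{3/4}r^{-1/2}$ over dyadic radii, we find

$$\varepsilon^{-5}\int_{B_\varepsilon}W^2\le CA_\varepsilon.$$

As $A_\varepsilon$ is nonincreasing in $\varepsilon$, it follows that $A_\varepsilon^2\le CA_\varepsilon$. Thus $A_\varepsilon\le C$, and (3.4) gives (3.3).

Return to the original variables. Let $X\in D\cap B_{1/2}$ and $d=\min\big(\frac18,\operatorname{dist}(X,\{W=0\})\big)$, so that $W\le Cd^{3/2}$ in $B_d(X)$. Let $Q$ be the logarithmic potential of $q$ minus its first order Taylor polynomial at $X$. Then $\|Q\|_{C^{1,3/4}(B_1)}\le C$, and in $B_d(X)$ the function $W-Q$ is biharmonic and bounded by $Cd^{3/2}$. Interior estimates give

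$$|\nabla W(X)|\le Cd^{1/2},\qquad [\nabla W]_{C^{1/2}(B_{d/2}(X))}\le C.$$

By (3.3), $\nabla W=0$ at the zeros of $W$. To estimate $|\nabla W(X)-\nabla W(Y)|$, use the second bound if $|X-Y|<d/2$, and otherwise the first bound at both points. ∎

The next lemma takes the place of a maximum principle.

**Lemma 3.2.** *Let $W\in\mathcal S(B_1,q)$, with $q$ continuous and $\|W\|_{L^2}+\|q\|_{L^\infty}\le N$. Then $\Delta W\ge-CN$ in $D\cap B_{1/2}$. Moreover, for every $Y\in\partial D\cap B_{1/2}$ outside a polar set,*

$$\liminf_{D\ni X\to Y}\Delta W(X)\ge0.$$

**Proof.** Let $\zeta$ be a cut-off function in $B_{3/4}$, equal to $1$ in $B_{1/2}$. Put $V=\zeta W$, $G=\{V>0\}$ and $\sigma=\Delta W-q$. In $D$,

$$\Delta(\zeta\sigma)=2\operatorname{div}(\sigma\nabla\zeta)-\sigma\Delta\zeta.$$

Regard the right side as a distribution in $\mathbf R^2$. By Lemma 3.1 and a covering argument, $\|\nabla W\|_{C^{1/2}(B_{3/4})}\le CN$. So this distribution is a sum of second derivatives of $C^{1/2}$ functions, first derivatives of bounded functions, and bounded functions, all with compact support. Its logarithmic potential $e$ is therefore continuous, with $|e|\le CN$ in $\bar B_1$. The function

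$$b=\zeta q+2\nabla\zeta\cdot\nabla W+W\Delta\zeta+e$$

is continuous, $|b|\le CN$, and $\Delta V-b$ is harmonic in $G$.

We claim that

$$\Delta V\ge b-m\ \text{ in } G\quad\text{for every bounded harmonic function } m\ge b\text{ in } G. \tag{3.5}$$

Put $P=(\Delta V-b+m)\mathbf 1_G$. Then $P\ge\Delta V$ a.e., because $\Delta V=0$ a.e. outside $G$. Let $Z$ minimize $\int\frac12|\nabla Z|^2+PZ$ among the nonnegative functions of $H_0^1(B_1)$. By the $H^2$ regularity of the classical obstacle problem [4],

$$Z\in H^2(B_1),\qquad \Delta Z=P\,\mathbf 1_{\{Z>0\}}\le P\quad\text{a.e.}$$

On $\{Z>V\}$ we have $\Delta(Z-V)=P-\Delta V\ge0$, so $Z\le V$. Hence $Z$ has compact support and $\{Z>0\}\subset G$. Since $P$ is harmonic in $G$, Lemma 2.2 gives

$$0=\int P\,\Delta Z=\int(\Delta Z)^2.$$

Thus $Z=0$ and $P\ge0$, which proves (3.5).

A constant $m$ gives the first assertion. Next let $Y\in\partial G$ be regular for the Dirichlet problem in $G$, and let $m_Y$ be the Perron solution with data $|X-Y|^2$. Then $m_Y\ge|X-Y|^2$, and $m_Y\to0$ at $Y$. For each $\varepsilon>0$, (3.5) applies to $m=b(Y)+\varepsilon+C_\varepsilon m_Y$ with $C_\varepsilon$ large. It gives $\liminf\Delta V\ge-\varepsilon$ at $Y$. By Kellogg's theorem [3], the irregular points form a polar set. ∎

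**Lemma 3.3.** *Let $0<\alpha\le\frac14$, $0<h\le\frac18$ and $W\in\mathcal S(B_1,q)$, with $\|W\|_{L^\infty}+\|q\|_{C^\alpha}\le N$. Suppose that, for each $|x|\le\frac12$, $W$ has a zero within distance $h+x^2$ of $(x,0)$. Then*

$$W\le C(\alpha)\,Nh^2\quad\text{in }B_h.$$

**Proof.** Take $N=1$. Let $T\ge1$ be a constant to be chosen and $a=Th$. We may assume $a\le1$, since otherwise $W\le T^2h^2$. With $r=|X|$, put

$$\rho=(r^2+a^2)^{1/2},\qquad \kappa=a+(ar)^{1/2}+r^{1+\alpha},\qquad A=1+\sup_{B_1}W/\rho^2.$$

Then $\kappa$ is comparable to $(a\rho)^{1/2}+\rho^{1+\alpha}$, and $\kappa\le C\rho$. It suffices to bound $A$. The constants $C$ below do not depend on $T$ or on the parameter $\varepsilon$.

*Step 1: the axis.* Let $X=(x,0)$ with $\rho=\rho(X)\le\frac18$. In $B_{4\rho}(X)$ we have $W\le CA\rho^2$. Lemma 3.1, rescaled, bounds the $C^{1/2}$ seminorm of $\nabla W$ in $B_{2\rho}(X)$ by $CA\rho^{1/2}$. This disc contains the zero given by the hypothesis. Hence, at $X$,

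$$|\nabla W|+W/\rho\le CA\rho^{1/2}(h+x^2)^{1/2}\le CA\big(T^{-1/2}+\rho^{1/4}\big)\kappa.$$

Given $\varepsilon>0$, choose $T$ large and $r_0\le\frac18$ small so that the right side is at most $\varepsilon A\kappa$ when $\rho\le r_0$. For $\rho\ge r_0$ use $W+|\nabla W|\le C$. We obtain, with a constant $C_\varepsilon\ge1$,

$$|\nabla W|+W/\rho\le E\kappa\quad\text{on }\{y=0,\ |x|\le\tfrac14\},\qquad E=\varepsilon A+C_\varepsilon. \tag{3.6}$$

*Step 2: a second order inequality.* The operator $\mathcal L=y\Delta-2\partial_y$ satisfies $\Delta\mathcal L=y\Delta^2$. Let $Q$ be the logarithmic potential of $q$ minus its second order Taylor polynomial at $0$. Then $|\mathcal LQ|\le Cr^{1+\alpha}$ in $B_{1/2}$, and $H=\mathcal L(W-Q)$ is harmonic in

$$D^+=D\cap B_{1/4}\cap\{y>0\}.$$

By Lemmas 3.1 and 3.2, $H\ge-C$ in $D^+$. Moreover $\liminf H\ge-CE\kappa$ on $\partial D^+$, outside a polar set. On the circle this holds because $\kappa\ge c$. On the axis it follows from (3.6) and $y\Delta W\ge-Cy$. On $\partial D$ it follows from $\nabla W=0$ and the second assertion of Lemma 3.2.

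Let $\vartheta\in[-\frac\pi2,\frac\pi2]$ be the angle measured from the $y$ axis. For $C_\alpha$ large, the harmonic function

$$m=a+(ar)^{1/2}\cos\tfrac\vartheta2+C_\alpha y-r^{1+\alpha}\cos\big((1+\alpha)\vartheta\big)$$

satisfies $c\kappa\le m\le C\rho$ in the upper half of $B_1$. For harmonic functions bounded below, a polar subset of the boundary may be ignored in the minimum principle [3]. Hence $H\ge-CEm$, and so

$$\mathcal LW\ge-CE\rho\quad\text{in }D^+. \tag{3.7}$$

*Step 3: a barrier.* We have $\mathcal L(\rho^2)=0$ and $\mathcal L(y\rho)=y^2\Delta\rho-2\rho\le-\rho$. For $C'$ large, the function $U=W-C'E(\rho^2+y\rho)$ satisfies $\mathcal LU>0$ in $D^+$, by (3.7). It is nonpositive on $\partial D^+$, by (3.6) and $W\le1$. Since $U$ is $C^2$ in $D^+$, it has no interior maximum, and so $U\le0$.

The same argument applies for $y<0$. Thus $W\le CE\rho^2$ in $B_{1/4}$, and trivially in the rest of $B_1$. This says that $A\le C\varepsilon A+CC_\varepsilon$. We conclude by fixing $\varepsilon$ small. ∎

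## 4. – The regularity theorem.

**Theorem 4.1.** *Let $\Omega\subset\mathbf R^2$ be a bounded smooth domain and $f\in L^p(\Omega)$, $p>2$. Then the solution of* (1.1), (1.2) *belongs to $H^3(\Omega)\cap C^{2,1/2}(\bar\Omega)$.*

The proof occupies this section. By Lemma 2.1 we need only consider a neighbourhood of $I$, and we may suppose $I\neq\emptyset$. The dilations $u\mapsto Ru(\cdot/R)$ preserve the constraint, so we may also suppose that $\operatorname{dist}(I,\partial\Omega)\ge10$. Constants may now depend on $u$, $f$ and $\Omega$.

*a) The function $W$.* Put $\tau=\nabla u$ and $W=\frac12(1-|\tau|^2)\in H^2(\Omega)$. Let $\omega$ be the logarithmic potential of $\operatorname{div}(\lambda\tau)$, so that

$$\Delta\omega=\operatorname{div}(\lambda\tau)\quad\text{in }\mathbf R^2. \tag{4.1}$$

The function $F=\Delta u-\omega$ solves $\Delta F=f$, so $F\in C^{1,1-2/p}_{\rm loc}(\Omega)$. It follows that $\omega\in H^1_{\rm loc}(\mathbf R^2)$. Also $\omega$ is harmonic off $I$ and is $O(1/|X|)$ at infinity. By Schauder's estimates it suffices to prove that $\omega\in C^{1/2}$.

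We have

$$\Delta W=-\tau\cdot\nabla\omega-|D^2u|^2-\tau\cdot\nabla F. \tag{4.2}$$

In $\Omega\setminus I$, where $\omega$ is harmonic, we compute (summing over repeated indices)

$$\begin{aligned}\Delta(\tau\cdot\nabla\omega)&=\operatorname{div}\big(2D^2u\,\nabla\omega-\Delta u\,\nabla\omega\big)\\&=2\partial_{jk}(\omega\,\partial_{jk}u)-\Delta\big(\tfrac32\omega^2+F\omega\big)-\operatorname{div}(\omega\nabla F).\end{aligned}$$

Thus $\Delta^2W=\partial_{jk}a_{jk}+\partial_jb_j$ in $\{W>0\}$, where $a_{jk}$ and $b_j$ are quadratic polynomials in $\nabla u$, $D^2u$, $F$, $\nabla F$.

Let $\zeta$ be a cut-off function in $\Omega$, equal to $1$ in $\Omega'=\{\operatorname{dist}(\cdot,I)<8\}$. Let $q$ be the logarithmic potential of $\partial_{jk}(\zeta a_{jk})+\partial_j(\zeta b_j)$. Then $W\in\mathcal S(B,q)$ for every disc $B\subset\Omega'$. Every finite power of $|D^2u|$ is integrable, so $q\in L^8(\Omega')$ by the Calderón–Zygmund theorem. Lemma 3.1 now gives

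$$W(X)\le C\operatorname{dist}(X,I)^{3/2}. \tag{4.3}$$

If $u\in C^{2,\alpha}_{\rm loc}$ with $0<\alpha\le1-2/p$, Schauder's estimates also give $q\in C^\alpha(\Omega')$.

*b) The mass of the multiplier.* Let $\operatorname{dist}(X_0,I)<1$ and $0<4h\le r\le4$. Put

$$\rho=(|X-X_0|^2+h^2)^{1/2},\qquad \Psi=\zeta\,\frac{u-u(X_0)}{\rho},$$

where $\zeta$ is now a cut-off function in $B_{r/2}(X_0)$, equal to $1$ in $B_{r/4}(X_0)$, with $|D^j\zeta|\le Cr^{-j}$. Since $|u-u(X_0)|\le|X-X_0|$ and $|\tau|=1$ on $I$,

$$\tau\cdot\nabla\Psi\ge\zeta h^2\rho^{-3}-|\nabla\zeta|\quad\text{on }I.$$

Testing (4.1) with $\Psi\in C^1_c$ therefore yields

$$\frac{\lambda(B_h(X_0))}{h}\le C\,\frac{\lambda(B_{r/2}(X_0))}{r}+C\Big|\int\nabla\omega\cdot\nabla\Psi\Big|. \tag{4.4}$$

As $|\nabla\Psi|\le C/\rho$, the choice $r=4$ gives $\lambda(B_h(X_0))\le Ch\sqrt{\log(2/h)}$. Together with $u\in H^3$, this shows that the following bounds hold with $\delta=\frac18$, for $0<h\le1$ and $\operatorname{dist}(X,I)<3$:

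$$\lambda(B_h(X))\le Ch^{1-\delta},\qquad \operatorname*{osc}_{B_h(X)}\tau\le Ch^{1-\delta},\qquad \int_{B_h(X)}|D^2u|^2\le Ch^{2-\delta}. \tag{4.5}$$

*c) Estimates along gradient lines.* Fix a radial mollifier $\varphi\in C_c^\infty(B_1)$, nonnegative, and positive on $\bar B_{1/2}$. For $0<h\le1$ put $\varphi_h=h^{-2}\varphi(\cdot/h)$ and

$$\lambda_h=\lambda*\varphi_h\ge0,\qquad k_h=\Delta\omega*\varphi_h=\operatorname{div}\big((\lambda\tau)*\varphi_h\big).$$

Both $k_h$ and $\nabla k_h$ vanish at distance $\ge h$ from $I$. By a *trajectory* we mean a solution of $X'(t)=\tau(X(t))$, $|t|\le1$, with $\operatorname{dist}(X(0),I)<1$. Peano's theorem provides one through each such point.

**Lemma 4.1.** *Suppose that* (4.5) *holds for some $\delta\in[0,\frac18]$. Along a trajectory put $g(t)=\lambda_h(X(t))$ and $k(t)=k_h(X(t))$. Then*

$$|g'-k|\le Ch^{-1-2\delta}, \tag{4.6}$$

$$|k'(t)|\le Ch^{-4}\sup_{B_h(X(t))}W+Ch^{-2-\delta},\qquad |k'(t)|\le Ch^{-5/2}, \tag{4.7}$$

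*and, for $0<\ell\le1$,*

$$|k(0)|\le\frac{g(0)}{\ell}+\ell\sup_{|t|\le\ell}|k'(t)|+Ch^{-1-2\delta}. \tag{4.8}$$

**Proof.** With $X=X(t)$,

$$g'-k=\int\big(\tau(X)-\tau(Y)\big)\cdot\nabla\varphi_h(X-Y)\,d\lambda(Y),$$

so (4.6) follows from (4.5). Similarly,

$$k'=\big((\tau\cdot\nabla\omega)*\Delta\varphi_h\big)(X)+\int\big(\tau(X)-\tau(Y)\big)\cdot\nabla\omega(Y)\,\Delta\varphi_h(X-Y)\,dY.$$

The last integral is $O(h^{-2-\delta})$, because $\int_{B_h(X)}|\nabla\omega|\le Ch$. By (4.2) and (4.5), the first term equals $-(W*\Delta^2\varphi_h)(X)+O(h^{-2-\delta})$. This proves the first bound in (4.7). The second follows from (4.3), since $k'(t)=0$ unless $\operatorname{dist}(X(t),I)<h$. Finally,

$$0\le g(\pm\ell)\le g(0)\pm\ell k(0)+\ell^2\sup_{|t|\le\ell}|k'|+C\ell h^{-1-2\delta},$$

which gives (4.8). ∎

Bounds on $k_h$ control the continuity of $\omega$. If $\mu(r)=A_1r^{1/2}+A_2r^{1/8}$ with $A_1,A_2\ge0$, then

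$$\|k_h\|_\infty\le h^{-2}\mu(h)\ \ (0<h\le1)\quad\Longrightarrow\quad|\omega(X)-\omega(Y)|\le C\mu(|X-Y|)+C|X-Y|^{1/2}, \tag{4.9}$$

with $C$ independent of $A_1,A_2$. Indeed, $\hat\varphi$ does not vanish near $0$. So the Littlewood–Paley piece $\omega_j$ of frequency $2^j$, $j\ge0$, is the convolution of $k_{c2^{-j}}$ with a kernel of $L^1$ norm at most $C2^{-2j}$. Hence $\|\omega_j\|_\infty+2^{-j}\|\nabla\omega_j\|_\infty\le C\mu(2^{-j})$. The low frequency part of $\omega$ is bounded and Lipschitz, and summation over $j$ gives (4.9).

*d) A first Hölder exponent.* Use (4.8) with $\delta=\frac18$ and $\ell=h^{3/4}$. Since $g(0)\le Ch^{-9/8}$, we get $\|k_h\|_\infty\le Ch^{-15/8}$. By (4.9), $\omega\in C^{1/8}(\mathbf R^2)$. Hence $u\in C^{2,1/8}_{\rm loc}(\Omega)$, and $q\in C^\alpha(\Omega')$ with $\alpha=\min(\frac18,1-\frac2p)$.

The function $\Psi$ of part *b)* now satisfies $|\Delta\Psi|\le C\rho^{-2}$. After an integration by parts, (4.4) gives

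$$\frac{\lambda(B_h(X_0))}{h}\le C\,\frac{\lambda(B_{r/2}(X_0))}{r}+C\int_{B_{r/2}(X_0)}|\omega-\omega(X_0)|\,\rho^{-2}. \tag{4.10}$$

With $r=4$ this yields $\lambda(B_h(X_0))\le Ch$. Therefore (4.5) and Lemma 4.1 hold with $\delta=0$, and we use this value from now on.

*e) The exponent $1/2$.*

**Lemma 4.2.** *Let $0<h\le1$ and $M\ge1$, and suppose that*

$$|\omega(X)-\omega(Y)|\le M(h+|X-Y|)^{1/2},\qquad\forall X,Y\in\mathbf R^2. \tag{4.11}$$

*Then, for every $T\ge2$,*

$$\|k_h\|_\infty\le C\Big(\frac MT+T^5\Big)h^{-3/2},$$

*with $C$ independent of $h$, $M$ and $T$.*

**Proof.** Put $a=T^2h$. If $a>1$, then $|k_h|\le Ch^{-2}\le CTh^{-3/2}$. So assume $a\le1$. Fix $X_0$ with $\operatorname{dist}(X_0,I)<h$ and a trajectory with $X(0)=X_0$. Put

$$\Theta=\lambda(B_h(X_0))/h,\qquad L=\gamma\,(\Theta/M)^2,$$

where $\gamma>0$ is a small constant, independent of $h$, $M$, $T$. Then $g(0)\le C\Theta/h$. Since $\Theta\le C$, we have $L\le C\gamma\le1$.

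*Case 1: $L\le16a$.* Then $\Theta\le CMTh^{1/2}$. From (4.8) with $\ell=a$ and the second bound in (4.7),

$$|k(0)|\le C(M/T+T^2)\,h^{-3/2}.$$

*Case 2: $L>16a$.* We first show that the trajectory stays close to $I$. Let $4h\le r\le L$. By (4.10) and (4.11),

$$\Theta\le Cr\lambda_r(X_0)+CMr^{1/2}\le Cr\lambda_r(X_0)+C\gamma^{1/2}\Theta.$$

For $\gamma$ small this gives $\lambda_r(X_0)\ge c\Theta/r$. By (4.11) we have $|k_r|\le CMr^{-3/2}$. Hence (4.6), at scale $r$, yields

$$\lambda_r(X(t))\ge\frac{c\Theta}{r}-CM|t|\,r^{-3/2}=\frac\Theta r\Big(c-C\gamma^{1/2}\frac{|t|}{(Lr)^{1/2}}\Big).$$

For $\gamma$ small this is positive when $|t|\le2(Lr)^{1/2}$, and then $B_r(X(t))$ meets $I$. The choice $r=a+t^2/(4L)$ gives

$$\operatorname{dist}(X(t),I)\le a+\frac{t^2}{4L},\qquad|t|\le L. \tag{4.12}$$

Put $\ell=(La)^{1/2}\le L/4$. Let $|t_0|\le\ell$ with $k'(t_0)\ne0$, and write $X_1=X(t_0)$. There is $Y\in I$ with $|Y-X_1|<h$, and $e=\tau(Y)$ is a unit vector. Since $\tau$ is Lipschitz and $h<L\le C\gamma$, for $\gamma$ small we have

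$$|X(t_0+t)-X_1-te|\le C(h^2+t^2)\le h+\frac{t^2}{2L},\qquad|t|\le L/2.$$

We now fix $\gamma$. Combining the last inequality with (4.12), we find

$$\operatorname{dist}(X_1+te,I)\le2a+\frac{t^2}{L},\qquad|t|\le L/2.$$

After a rotation, Lemma 3.3 therefore applies to the pair $L^{-3/2}W(X_1+L\,\cdot)$, $L^{1/2}q(X_1+L\,\cdot)$, with $2a/L\le\frac18$ in place of $h$. The required norms are bounded, by (4.3) and part *d)*. We obtain

$$W\le Ca^2L^{-1/2}\quad\text{in }B_{2a}(X_1).$$

By (4.7), $|k'|\le CT^4h^{-2}L^{-1/2}$ on $[-\ell,\ell]$. Since $\Theta\le CML^{1/2}$ and $\ell=T(Lh)^{1/2}$, (4.8) gives

$$|k(0)|\le\frac{C\Theta}{h\ell}+C\ell\,T^4h^{-2}L^{-1/2}+Ch^{-1}\le C\Big(\frac MT+T^5\Big)h^{-3/2}.\qquad∎$$

**Proof of Theorem 4.1.** For $\varepsilon>0$ put

$$\mu_\varepsilon(r)=r^{1/2}+\varepsilon r^{1/8},\qquad N_\varepsilon=1+\sup_{X\ne Y}\frac{|\omega(X)-\omega(Y)|}{\mu_\varepsilon(|X-Y|)}.$$

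By part *d)*, $N_\varepsilon$ is finite. The function $\mu_\varepsilon$ is increasing, while $\mu_\varepsilon(r)r^{-1/2}$ is decreasing and at least $1$. So (4.11) holds with $M=N_\varepsilon\mu_\varepsilon(h)h^{-1/2}$, and Lemma 4.2 gives

$$\|k_h\|_\infty\le C\big(N_\varepsilon/T+T^5\big)\,h^{-2}\mu_\varepsilon(h),\qquad0<h\le1.$$

By (4.9), $N_\varepsilon\le C(N_\varepsilon/T+T^5)$, with $C$ independent of $\varepsilon$ and $T$. Fixing $T$ large, we see that $N_\varepsilon$ is bounded. Letting $\varepsilon\to0$ gives $\omega\in C^{1/2}(\mathbf R^2)$. The theorem follows from part *a)* and Lemma 2.1. ∎

## 5. – Sharpness and applications.

**Theorem 5.1.** *In every bounded smooth domain $\Omega\subset\mathbf R^2$ there is $f\in C_c^\infty(\Omega)$ such that the solution of* (1.1), (1.2) *belongs neither to $W^{3,4}_{\rm loc}(\Omega)$ nor to $C^{2,\alpha}_{\rm loc}(\Omega)$ for any $\alpha>1/2$. For this solution $I$ is a segment, and $f$ vanishes near $I$.*

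**Proof.** We construct a solution with compact support in the plane. A translation and a dilation $u\mapsto Ru(\cdot/R)$ then place it in $\Omega$. The multiplier will have the semicircular density familiar from Hertz's contact problem.

Let $S=[-1,1]\times\{0\}$ and $z=x+iy$. For $y\ge0$ let $s(z)=\sqrt{z^2-1}$, with $s\sim z$ at infinity, and define $\Phi$ by $\Phi''=s$, $\Phi(0)=\Phi'(0)=0$. Put

$$w=\operatorname{Re}\Phi+y\operatorname{Im}\Phi'+xy^2\qquad(y\ge0),$$

and extend $w$ evenly in $y$. For $y>0$,

$$w_y=y(\operatorname{Re}s+2x),\qquad w_{xy}=y(\operatorname{Re}s'+2),\qquad\Delta w=2\operatorname{Re}s+2x.$$

The function $w$ is $C^2$ in the plane and biharmonic off $S$. On the upper side of $S$ we have $\partial_y\operatorname{Re}s=-\partial_x\sqrt{1-x^2}$. Hence

$$\Delta^2w=-\partial_x\nu,\qquad \nu=4\sqrt{1-x^2}\,dx\ \text{ on }S.$$

Now $w_x(x,0)=\operatorname{Re}\Phi'(x)$ is zero for $|x|\le1$ and positive for $|x|>1$. Also $\operatorname{Re}s'=\operatorname{Re}(1-z^{-2})^{-1/2}\ge0$, so that $w_x(x,y)\ge w_x(x,0)+y^2$. Consequently $\nabla w=0$ on $S$, $w_x>0$ off $S$, and $|\nabla w|^2\le Cw_x$ in $\bar B_2$.

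Choose a smooth function $b$ with $b(r)=r$ for $r\le2$, $|b'(r)|<1$ for $r>2$, and $b(r)=0$ for $r\ge6$. Then $u_0=b(r)\cos\theta$ equals $x$ in $\bar B_2$, and $|\nabla u_0|<1$ elsewhere. Let $\zeta$ be a cut-off function in $B_6$, equal to $1$ in $B_3$, and put

$$u=u_0-\varepsilon\zeta w.$$

For $\varepsilon$ small we have $|\nabla u|^2\le1-\varepsilon w_x$ in $\bar B_2$. In a thin annulus around $\bar B_2$ we have $\nabla u_0\cdot\nabla w\ge c$, and beyond it $|\nabla u_0|\le1-c$. So, for $\varepsilon$ small, $|\nabla u|\le1$ everywhere, with equality exactly on $S$.

The distribution $f=\Delta^2u-\varepsilon\,\partial_x\nu$ vanishes in $B_2$ and is a smooth function with compact support. For $v\in K$, taking the trace of $v_x$ on $S$,

$$\int\Delta u\,\Delta(v-u)-\int f(v-u)=\varepsilon\int_S(1-v_x)\,d\nu\ge0.$$

Thus $u$ solves (1.1). In the upper half of $B_2$ we have $\Delta u=-2\varepsilon(\operatorname{Re}s+x)$. Near $z=1$ this function is not $C^\alpha$ for any $\alpha>1/2$. The length of its gradient is comparable to $|z-1|^{-1/2}$, which is not in $L^4$. ∎

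**Example 5.1** (Stokes flow with bounded speed). Suppose in addition that $\Omega$ is simply connected, and let $G\in W^{1,p}(\Omega;\mathbf R^2)$, $p>2$. Put

$$\mathcal K=\{U\in H_0^1(\Omega;\mathbf R^2):\ \operatorname{div}U=0,\ |U|\le1\},$$

and let $V\in\mathcal K$ satisfy

$$\int_\Omega\nabla V:\nabla(U-V)\ge\int_\Omega G\cdot(U-V),\qquad\forall U\in\mathcal K.$$

Then $V=(u_y,-u_x)$, where $u$ solves (1.1), (1.2) with $f=\operatorname{curl}G$. Hence $V\in H^2(\Omega)\cap C^{1,1/2}(\bar\Omega)$. By Theorem 5.1 the exponent $1/2$ cannot be raised, even for smooth $G$.

**Example 5.2** (Higher order). The device of [16, Example 4.7] carries the results over to order $2r$, where $r=2m+2$ and $m\ge1$. Put

$$\tilde K=\{v\in H^r(\Omega)\cap H_0^m(\Omega):\ \Delta^mv\in K\},$$

and, for $f\in L^2(\Omega)$, let $u\in\tilde K$ satisfy

$$\int_\Omega\Delta^{m+1}u\,\Delta^{m+1}(v-u)\ge\int_\Omega f(v-u),\qquad\forall v\in\tilde K.$$

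Let $f_1\in H^{2m}(\Omega)\cap H_0^m(\Omega)$ solve $\Delta^mf_1=f$. Then $\Delta^mu$ solves (1.1), (1.2) with the bounded load $f_1$. By Theorem 4.1 and [1],

$$u\in H^{r+1}(\Omega)\cap C^{r,1/2}(\bar\Omega).$$

If $f_1$ is the load of Theorem 5.1, then $f\in C_c^\infty(\Omega)$, while $u\notin W^{r+1,4}_{\rm loc}(\Omega)$ and $u\notin C^{r,\alpha}_{\rm loc}(\Omega)$ for $\alpha>1/2$.

**Remark 5.1.** Theorems 4.1 and 5.1 settle the Hölder regularity in the plane. In the Sobolev scale they show that $u\in W^{3,q}$ holds for $q=2$ and fails in general for $q\ge4$. The range $2<q<4$ is not decided here, nor is the optimal regularity in dimension $n\ge3$.
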